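\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\eps}{\epsilon}

\title{Exact and Rational Orders of Convergence\\ for the Bayesian EM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov analyses of the expectation-maximization (EM) algorithm bound its error from above, and leave open which kinds of fast convergence can actually occur. This paper determines them for maximum a posteriori EM (MAP-EM) in subanalytic models with finitely many latent states, with no assumption of smoothness, identifiability, or interiority. If the log-posterior gap $V_k$ stays positive and decays faster than every geometric sequence, then $V_{k+1}/V_k^\nu$ stays between two positive constants for a \emph{rational} $\nu>1$. Every such $\nu$ occurs. Thus EM can converge quadratically, but never like the secant method or like $1/k!$. The same law holds at interior limits for exponential families of latent posteriors, and for the proximal point algorithm on any lower semicontinuous subanalytic function. For categorical hidden Markov models, Bayesian networks, and mixtures, the order is an integer that counts vanishing parameters. At regular limits superlinear convergence is impossible, even if the missing information is singular or the prior is Laplacian.
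\end{abstract}

\section{Introduction}
The starting point of this work is the analysis by \citet{romero2020} of the MAP-EM algorithm as a discrete-time dynamical system. They take the log-posterior gap as a Lyapunov function, bound its decrease by a Kullback-Leibler (KL) divergence, and give conditions for fast convergence. Their bounds, including the one they call quadratic, have the geometric form $\mathcal{O}(\mu^k)$. Their experiment, however, leads them to suggest that an informative prior may bring EM close to superlinear convergence. This raises a question that we have not found in the literature: \emph{which orders of convergence can a trajectory of EM have?} Newton's method has order $2$, the secant method has order $(1+\sqrt5)/2$, and $1/k!$ is superlinear without having any order above $1$. Which of these behaviors can EM reproduce?

The classical theory linearizes EM at a regular fixed point, where its Jacobian is the fraction of missing information \citep{dempster1977,meng1994,wang2026}. In the nondegenerate case this excludes superlinear convergence \citep{neath2013}. The linear rate tends to zero with the missing information \citep{ma2000,kunstner2021}, and a modified EM with a vanishing proximal weight is superlinear \citep{chretien2000}. Outside the regular setting, the superlinear results known to us are one-sided. Reweighted least squares for $\ell_\tau$ minimization, which is closely tied to EM \citep{ba2014}, has local order at least $2-\tau$ \citep{daubechies2010,peng2022}. Proximal methods are superlinear under sharp growth \citep{luque1984}. In the descent framework of \citet{attouch2013}, a \L ojasiewicz exponent $\vartheta<1/2$ gives superlinear convergence \citep{bento2025} of order at least $1/(2\vartheta)$ \citep{qian2022}. Tame geometry has also been used to prove that EM iterates converge \citep{noll}.

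In this paper, we show that each convergent trajectory of EM in a subanalytic model either terminates or has an exact order, and that the possible orders are precisely the rational numbers $\nu\geq1$. The limit may be singular, and it may lie on the boundary of the parameter space, as is common for discrete mixtures \citep{kubjas2015}. We then compute the order in two settings. It equals $1$ at regular limits, which settles the matter for the Gaussian mixture of \citet{romero2020}. It is an explicit integer in categorical models.

Compared to the one-sided results above, ours assumes no growth exponent and bounds every late step from both sides. It cannot follow from descent inequalities alone. Indeed, small positive orbits of the polynomial map $(s,t)\mapsto(st,s)$ eventually satisfy the conditions of \citet{attouch2013} for the cost $s^2+t^2$, and have order $(1+\sqrt5)/2$. Our proof uses the exactness of the M-step, which lets us compare each iterate with a point on a subanalytic curve. The rational exponents of these curves come from the classical argument for the rationality of \L ojasiewicz exponents \citep{bochnak1975}. The work lies in showing that a trajectory eventually locks onto one of them.

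\section{Background: MAP-EM Algorithm}
Let $y$ be the observed data, $x$ the complete data, and $\theta\in\Theta\subseteq\R^p$ the parameter, with $\theta\to x\to y$ a Markov chain. We write
\[
\ell(\theta)\triangleq-\log p(\theta|y),\qquad q_\theta(x)\triangleq p(x|y,\theta),\qquad f_x(\theta)\triangleq e^{-\ell(\theta)}q_\theta(x).
\]
Normalizing constants play no role, so flat and improper priors are allowed. A \emph{trajectory} of EM is any sequence with $\ell(\hth_0)<\infty$ and
\begin{equation}\label{eq:EM}
\hth_{k+1}\in\argmax_{\theta\in\Theta}\ \mathbb{E}_{x\sim q_k}[\log f_x(\theta)],\qquad q_k\triangleq q_{\hth_k}\qquad(k\in\mathbb{Z}_+).
\end{equation}
Ties may be broken arbitrarily. We write $a_k\lesssim b_k$ if $a_k\leq Cb_k$ for some constant $C$ and all large $k$, and $a_k\asymp b_k$ if also $b_k\lesssim a_k$. Constants may depend on the model and on the trajectory.

\subsection{An Information-Theoretic Perspective}
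Let $d(\theta,\hth)\triangleq\KL(q_{\hth}\|q_\theta)$. As in \citet{chretien2000} and \citet{romero2020}, the iteration \eqref{eq:EM} is the proximal scheme $\hth_{k+1}\in\argmin_\theta\{\ell(\theta)+d(\theta,\hth_k)\}$. Hence $\ell(\hth_k)$ decreases to a limit $\ell_\star$, which is finite in all the settings below. The Lyapunov function $V\triangleq\ell-\ell_\star$, with $V_k\triangleq V(\hth_k)\geq0$, satisfies
\begin{equation}\label{eq:diss}
d(\hth_{k+1},\hth_k)\leq V_k-V_{k+1}.
\end{equation}

\section{The Dynamical Systems Approach}
Throughout, \emph{subanalytic} means globally subanalytic, \emph{i.e.} definable in the structure $\R_{\mathrm{an}}$. This class contains the semialgebraic sets and functions, and the restrictions of analytic functions to compact semialgebraic subsets of their domains. We use three standard facts \citep{dries1986,dries1996}:
\begin{itemize}
\item[(S1)] the class is closed under Boolean operations, images, preimages, compositions, and suprema over subanalytic families;
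\item[(S2)] if $h:(0,t_0)\to(0,\infty)$ is subanalytic, then $h(t)=ct^b(1+o(1))$ as $t\to0$, for some $c>0$ and $b\in\mathbb{Q}$;
\item[(S3)] a subanalytic family of nonempty sets $S_t$ has a subanalytic selection $\gamma(t)\in S_t$.
\end{itemize}

\begin{assumption}\label{ass:tame}
Given $y$, the complete data range over a finite set $\X$. The trajectory lies in a set $\Theta_0\subseteq\Theta$ whose image under $f=(f_x)_{x\in\X}$ is bounded and subanalytic.
\end{assumption}
This holds for every bounded semialgebraic $f$. It also holds for Gaussian mixtures and Gaussian hidden Markov models with analytic priors, as long as the means stay bounded and the covariances stay in a compact set of positive definite matrices. Weights and transition probabilities may tend to zero. Collapsing variances, whose speed was studied by \citet{biernacki2003}, are excluded.

\subsection{The Order of a Trajectory}
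\begin{assumption}\label{ass:conv}
The latent posteriors $q_k$ converge to some $q_\star$.
\end{assumption}
We will see in Theorem~\ref{thm:V} that this is automatic in the superlinear regime. To measure the error independently of the parameterization, we use
\[
W(\theta)\triangleq V(\theta)+\KL(q_\star\|q_\theta),\qquad W_k\triangleq W(\hth_k).
\]
This is the suboptimality of $\theta$ in the limiting M-step. At a regular interior limit it is, to leading order, half the squared distance to the limit in the metric of the complete information.

\begin{definition}
A trajectory \emph{terminates} if $W_k=0$ for all large $k$. It has \emph{order} $\nu$ if $W_k>0$ for all large $k$, $W_k\to0$, and $W_{k+1}\asymp W_k^\nu$.
\end{definition}
Order $1$ covers both linear and sublinear convergence.

\subsection{A Normal Form Near the Limit}
Near the limit, the M-step minimizes $W$ under two perturbations. The latent states that survive in $q_\star$ contribute a linear tilt, and those that vanish contribute a logarithmic barrier.

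\begin{definition}\label{def:normal}
Let $S$ be a subanalytic set, $E$ a finite-dimensional Euclidean space, and $\X_1$ a finite set, possibly empty. Let $W:S\to[0,\infty)$, $\phi:S\to E$, and $f_x:S\to(0,1]$ for $x\in\X_1$ be subanalytic. For a sequence $s_k\in S$, write $W_k=W(s_k)$, $\phi_k=\phi(s_k)$, and $r_k=\|\phi_k\|$. The sequence is in \emph{normal form} if $s_{k+1}$ minimizes over $S$ a function
\[
J_k(s)\triangleq W(s)-\langle u_k,\phi(s)\rangle+\sum_{x\in\X_1}\eps_{k,x}\log\frac1{f_x(s)}
\]
such that, with $\eps_k\triangleq\sum_{x\in\X_1}\eps_{k,x}$,
\begin{equation}\label{eq:normal}
u_k=\phi_k+o(r_k),\qquad \eps_{k,x}\asymp f_x(s_k),\qquad r_k^2+\eps_k\lesssim W_k\to0.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:normal}
Under Assumptions~\ref{ass:tame}--\ref{ass:conv}, a tail of the sequence $s_k=f(\hth_k)$ is in normal form, with the same $W_k$. Moreover, $\KL(q_\star\|q_k)\asymp r_k^2+\eps_k$, and
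\begin{equation}\label{eq:gain}
V_k-V_{k+1}-d(\hth_{k+1},\hth_k)=\frac{J_k(s_k)-J_k(s_{k+1})}{1+\eps_k}.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:normal}. The next lemma, proved in Appendix~\ref{app:order}, is the core of the paper.

\begin{lemma}[Order lemma]\label{lem:order}
For a sequence in normal form, either $W_k=0$ for all large $k$, or $W_k>0$ for all large $k$ and there is a rational $\nu\geq1$ such that
\begin{equation}\label{eq:order}
W_{k+1}\asymp W_k^\nu\asymp r_k^{1+\nu}+\eps_k.
\end{equation}
\end{lemma}

\section{Main Results: Orders of Convergence of EM}
We first show that the order exists and is rational, and then compute it for regular limits and for categorical models. The longer proofs are deferred to the appendices.

\subsection{Existence and Rationality of the Order}
\begin{theorem}[Rational order]\label{thm:main}
Under Assumptions~\ref{ass:tame}--\ref{ass:conv}, a trajectory of EM either terminates or has a rational order $\nu\geq1$. If $\nu=1$, then $\KL(q_\star\|q_k)\asymp W_k$. If $\nu>1$, then $V_k/W_k\to1$.
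\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:normal} and Lemma~\ref{lem:order}. For $\nu=1$, \eqref{eq:order} gives $r_k^2+\eps_k\asymp W_k$. For $\nu>1$, it gives $W_k-V_k\asymp r_k^2+\eps_k\lesssim W_k^{2\nu/(1+\nu)}+W_k^\nu=o(W_k)$.
\end{proof}

This yields a statement about the Lyapunov function alone, with no convergence assumption.

\begin{theorem}[Superlinear convergence]\label{thm:V}
Let Assumption~\ref{ass:tame} hold, and suppose that $V_k>0$ for all $k$ and $V_k^{1/k}\to0$. Then there are a rational $\nu>1$ and a constant $c>0$ such that
\[
V_{k+1}\asymp V_k^\nu\qquad\text{and}\qquad V_k\asymp\exp(-c\,\nu^k).
\]
Conversely, every rational $\nu>1$ arises in this way, for a one-parameter exponential family on three points with a flat prior.
\end{theorem}
\begin{proof}
By \eqref{eq:diss} and Pinsker's inequality, $\|q_{k+1}-q_k\|_1\leq\sqrt{2V_k}$. Hence $q_k$ converges, and $\KL(q_\star\|q_k)\lesssim\|q_k-q_\star\|_1$ decays faster than every geometric sequence. The trajectory does not terminate, since $W_k\geq V_k>0$. Order $1$ would give $\KL(q_\star\|q_k)\asymp W_k\gtrsim\mu^k$ for some $\mu>0$. Thus $\nu>1$, and $V_{k+1}\asymp V_k^\nu$ by Theorem~\ref{thm:main}. The numbers $L_k=\log(1/V_k)$ satisfy $L_{k+1}=\nu L_k+\mathcal{O}(1)$, so $L_k=c\nu^k+\mathcal{O}(1)$, and $c>0$ because $L_k\to\infty$.

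For the converse, let $\nu=b/a$ with integers $0<a<b$. Take $p(x|\theta)=\theta^x/(1+\theta^a+\theta^b)$ for $x\in\{0,a,b\}$ and $\theta\in[0,1]$, and suppose that we observe only that $x\neq a$. For small $\hth_k>0$, the M-step matches means:
\[
\frac{a\hth_{k+1}^a+b\hth_{k+1}^b}{1+\hth_{k+1}^a+\hth_{k+1}^b}=\frac{b\hth_k^b}{1+\hth_k^b}.
\]
From any small $\hth_0>0$ we get $\hth_k\to0$ and $\hth_{k+1}^a\asymp\hth_k^b$, while $V_k\asymp\hth_k^a$.
\end{proof}

The theorem on quadratic convergence in \citet{romero2020} assumes that $d(\hth_{k+1},\hth_k)\geq(1-\mu)V_k$ for some $\mu<1$, and concludes that $V_{k+1}\leq\mu V_k$. The next result shows that this hypothesis rules out every order above $1$. On a superlinear trajectory, the KL term accounts for a vanishing share of the progress.

\begin{proposition}
Under Assumptions~\ref{ass:tame}--\ref{ass:conv}, a trajectory of order $\nu>1$ has $d(\hth_{k+1},\hth_k)=o(V_k)$.
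\end{proposition}
\begin{proof}
By \eqref{eq:order}, $J_k(s_k)\geq W_k-2r_k^2=(1-o(1))W_k$. By (S3) and (S2), there are a curve $\gamma(t)\in S$ and a constant $B$ with $W(\gamma(t))+\|\phi(\gamma(t))\|\leq t$ and $f_x(\gamma(t))\geq t^B$ for small $t$ and all $x\in\X_1$. Hence
\[
J_k(s_{k+1})\leq J_k(\gamma(W_k^2))\leq W_k^2+2B\eps_k\log(1/W_k)=o(W_k).
\]
Now \eqref{eq:gain} gives $d(\hth_{k+1},\hth_k)\leq V_k-(1-o(1))W_k=o(V_k)$.
\end{proof}

The order lemma also covers continuous latent variables with a finite-dimensional sufficient statistic.

\begin{theorem}[Exponential families]\label{thm:exp}
Let $f_x(\theta)=h(x)\exp(\eta(\theta)^\top T(x)-\psi(\theta))$ and $A(\eta)\triangleq\log\int h(x)e^{\eta^\top T(x)}\mathrm{d}x$. Suppose that the trajectory lies in a set whose image $S$ under $(\eta,\psi)$ is subanalytic, that $(\eta_k,\psi_k)\triangleq(\eta,\psi)(\hth_k)\to(\eta_\star,\psi_\star)$, and that $A$ is finite near $\eta_\star$ with $H\triangleq\nabla^2A(\eta_\star)\succ0$. Then either $\eta_k=\eta_\star$ for all large $k$, or $\|\eta_{k+1}-\eta_\star\|\asymp\|\eta_k-\eta_\star\|^\nu$ for a rational $\nu\geq1$.
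\end{theorem}
\begin{proof}
Use the inner product defined by $H$, and set $\X_1=\emptyset$, $\phi=\eta-\eta_\star$, $W=\psi-\psi_\star-\nabla A(\eta_\star)^\top\phi$, and $u_k=H^{-1}(\nabla A(\eta_k)-\nabla A(\eta_\star))=\phi_k+\mathcal{O}(r_k^2)$. The M-step minimizes $\psi-\nabla A(\eta_k)^\top\eta$, which is $J_k$ up to a constant. Letting $k\to\infty$ in $J_k(s_{k+1})\leq J_k(s)$ shows that $W\geq0$ on $S$. Since $\ell=\psi-A(\eta)$, we have $W_k=V_k+A(\eta_k)-A(\eta_\star)-\nabla A(\eta_\star)^\top\phi_k\gtrsim r_k^2$. So Lemma~\ref{lem:order} applies, and \eqref{eq:order} gives $r_k\asymp W_k^{\nu/(1+\nu)}$ and thus $r_{k+1}\asymp r_k^\nu$.
\end{proof}

For $q_\theta=\mathcal{N}(\theta,\sigma^2I)$, EM is the Euclidean proximal point algorithm with step size $\sigma^2$. Therefore, \emph{every convergent proximal point sequence with constant step size, for any proper lower semicontinuous subanalytic function, terminates or has an exact rational order}. No convexity is needed.

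\subsection{Linear and Quadratic Convergence of EM}
We now ask where orders above $1$ come from. The following setting allows arbitrary latent variables and does not require subanalyticity.

\begin{assumption}\label{ass:reg}
We have $\hth_k\to\hth^\star$, and the following hold on a neighborhood of $\hth^\star$ in $\R^p$.
\begin{enumerate}
\item $\ell=\ell_0+R$, where $\ell_0$ is $C^2$ and $R$ is convex and polyhedral, with $R=+\infty$ off $\Theta$.
\item The laws $q_\theta$ are mutually absolutely continuous, $d$ is $C^2$, and the score $\varsigma\triangleq\nabla_\theta\log q_\theta|_{\hth^\star}$ satisfies $\nabla_1d(\hth^\star,\hth)=-\mathbb{E}_{q_{\hth}}[\varsigma]$ and $\nabla_1^2d(\hth^\star,\hth^\star)=\mathbb{E}_{q_\star}[\varsigma\varsigma^\top]\triangleq I_m$, where $q_\star=q_{\hth^\star}$.
\item The complete information $I_c\triangleq\nabla^2\ell_0(\hth^\star)+I_m$ is positive definite.
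\end{enumerate}
\end{assumption}
The term $R$ accommodates Laplacian priors and linear constraints, with no strict complementarity. The two identities express the usual differentiation under the integral sign. They are automatic if $\X$ is finite and $q_\theta$ is positive and $C^2$.

\begin{theorem}[Regular limits]\label{thm:reg}
Under Assumption~\ref{ass:reg}, either $\hth_k=\hth^\star$ for all large $k$, or the trajectory has order $1$ and
\[
\liminf_{k\to\infty}\frac{\|\hth_{k+1}-\hth^\star\|_{I_c}}{\|\hth_k-\hth^\star\|_{I_c}}\geq\lambda>0.
\]
If $R=0$, one can take for $\lambda$ the smallest \emph{nonzero} eigenvalue of $I_c^{-1}I_m$.
\end{theorem}
The proof is in Appendix~\ref{app:reg}. The case $R=0$ and $I_m\succ0$ is classical. A general smooth map with a singular Jacobian can have superlinear orbits tangent to the kernel, and the theorem says that EM has none. The KL structure is essential here: for $\ell=\theta^2/2$, the smooth proximal term $\hth^2(\theta-\hth)^2/2$ gives the cubic iteration $\hth\mapsto\hth^3/(1+\hth^2)$.

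Quadratic convergence does occur in standard models, on the boundary. In categorical hidden Markov models, Bayesian networks, and mixtures with Dirichlet priors, $\Theta$ is a product of simplices with rows $\theta_j=(\theta_{ji})_i$, and
\begin{equation}\label{eq:cat}
f_x(\theta)=c_x\prod_{j,i}\theta_{ji}^{\,n_{ji}(x)+\beta_{ji}},\qquad c_x>0,\quad n_{ji}(x)\in\mathbb{Z}_+,\quad\beta_{ji}\geq0.
\end{equation}
Assumption~\ref{ass:tame} holds, since monotonicity keeps the coordinates with $\beta_{ji}>0$ away from zero. Given $q_\star$, define the limiting counts $N^\star_{ji}\triangleq\beta_{ji}+\mathbb{E}_{q_\star}[n_{ji}]$ and $N_j^\star\triangleq\sum_iN^\star_{ji}$. Let
\[
m(x)\triangleq\sum_{(j,i):\,N^\star_{ji}=0<N^\star_j}n_{ji}(x),\qquad m_\star\triangleq\min_{x:\,q_\star(x)=0}m(x).
\]
Thus $m(x)$ counts the factors of $f_x$ that are forced to vanish in the limit.

\begin{theorem}[Integer order]\label{thm:cat}
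Consider the model \eqref{eq:cat} and trajectories with $q_0(x)>0$ for all $x$.
\begin{enumerate}
\item If $q_k\to q_\star$ with order $\nu>1$, then $\nu=m(x)$ for some $x$ with $q_\star(x)=0$. If, in addition, $N_j^\star>0$ for all $j$, then $\nu=m_\star$.
\item Conversely, let $q_\star$ be a point mass with $N_j^\star>0$ for all $j$ and $2\leq m_\star<\infty$. If $q_0$ is close enough to $q_\star$, then $q_k\to q_\star$ with order exactly $m_\star$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cat}.

\subsection{Illustrative examples}
\paragraph{Gaussian mixtures.} The experiment of \citet{romero2020} has known weights and covariances $\Sigma_j$, and Gaussian priors with covariances $\Sigma_{j,0}$ on the means. Here $q_\theta$ is positive and analytic, and $I_c$ is block diagonal with blocks $N_j\Sigma_j^{-1}+\Sigma_{j,0}^{-1}$, where $N_j>0$ is the total responsibility of component $j$. By Theorem~\ref{thm:reg}, no dataset, initialization, or choice of these priors gives a superlinear trajectory that does not terminate. The same holds for flat and Laplacian priors.

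\paragraph{Bernoulli and multinomial mixtures.} Fit two Bernoulli product components, with flat priors, to the observations $(0,\ldots,0)$ and $(1,\ldots,1)$ in $\{0,1\}^m$, where $m\geq2$. The clustering that separates them has $m_\star=m$, so it attracts an open set of initializations with order $m$. On symmetric parameters the iteration is $\theta\mapsto\theta^m/(\theta^m+(1-\theta)^m)$.

More generally, take a multinomial mixture of documents with flat priors, and a hard clustering with no empty cluster. Then $m_\star$ is the minimum, over documents and over clusters other than their own, of the number of tokens of the document whose word never occurs in that cluster. If every document has two tokens that occur in no other document, then \emph{every} such clustering is locally attractive with order at least $2$, however poor it is. This agrees with the sensitivity to initialization reported by \citet{rigouste2007}.

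\paragraph{Sharpness.} Taking $a=1$ and $b=\sqrt2$ in the proof of Theorem~\ref{thm:V} gives order $\sqrt2$, so subanalyticity cannot be dropped. Also, the order belongs to the trajectory, and no exponent attached to the limit alone can determine it. For $q_\theta=\mathcal{N}(\theta,1)$, let $\ell(\theta)=\theta^{3/2}$ for $\theta\geq0$ and $\ell(\theta)=|\theta|^{4/3}$ for $\theta<0$. Then EM converges to $0$ with order $2$ from the right and order $3$ from the left.

\section{Conclusion and Next Steps}
We have classified the orders of convergence of MAP-EM in subanalytic models with finitely many latent states. A convergent trajectory terminates or has an exact rational order, and every rational order above $1$ occurs. The order equals $1$ at regular limits and is an integer in categorical models. In those models, superlinear convergence means that some latent configurations are being eliminated, and it says little about the quality of the estimate.

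Our results do not distinguish linear from sublinear rates within order $1$, and they do not cover boundary limits with infinitely many latent states. They also rely on an exact M-step. It would be interesting to know whether variants that maximize over one block of parameters at a time can have irrational orders.

\appendix
\section{Proof of Proposition~\ref{prop:normal}}\label{app:normal}
Rescale $f$ so that $f_x\leq1$ on $\Theta_0$. The maximum in \eqref{eq:EM} is finite, so the support of $q_k$ is contained in that of $q_{k+1}$. It is therefore a fixed set $\X'$ for large $k$. Let $\X_0\subseteq\X'$ be the support of $q_\star$, and let $\X_1=\X'\setminus\X_0$. We have $s_k\to s^\star\triangleq e^{-\ell_\star}q_\star$, so a tail of the sequence lies in
\[
S\triangleq\{s\in f(\Theta_0):\ s\text{ has support }\X',\ \ 1/2\leq s_x/s_x^\star\leq2\text{ for }x\in\X_0\}.
\]
Let $E$ be the space of functions on $\X_0$ with $q_\star$-mean zero, with the inner product of $L^2(q_\star)$. On $S$, set $f_x(s)=s_x$ for $x\in\X_1$, and
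\[
W(s)=\sum_{x\in\X_0}q_\star(x)\log\frac{s_x^\star}{s_x},\qquad \phi_x(s)=\log\frac{s_x}{s^\star_x}+W(s)\quad(x\in\X_0).
\]
Then $W(f(\theta))=V(\theta)+\KL(q_\star\|q_\theta)$ and $\phi(s)\in E$. These functions are subanalytic, because the logarithm is only used on $[1/2,2]$. For $s\in S$, the M-step gives
\[
\sum_{x\in\X'}q_k(x)\log s_x\leq\sum_{x\in\X'}q_k(x)\log s_{k+1,x}\leq\sum_{x\in\X_0}q_k(x)\log s_{k+1,x},
\]
and letting $k\to\infty$ shows that $W(s)\geq0$.

Put $\eps_{k,x}=q_k(x)/q_k(\X_0)\asymp s_{k,x}$ for $x\in\X_1$, so that $q_k(\X_0)=1/(1+\eps_k)$. For $x\in\X_0$,
\[
\frac{q_k(x)}{q_k(\X_0)}=q_\star(x)(1+u_{k,x}),\qquad u_k\triangleq\frac{e^{\phi_k}}{\mathbb{E}_{q_\star}[e^{\phi_k}]}-1=\phi_k+\mathcal{O}(r_k^2),\qquad u_k\in E.
\]
Substituting, $-\sum_xq_k(x)\log s_x$ equals $J_k(s)/(1+\eps_k)$ up to a constant. At $s=f(\theta)$ it also equals $\ell(\theta)+d(\theta,\hth_k)$ up to a constant. Hence $s_{k+1}$ minimizes $J_k$, and \eqref{eq:gain} holds. Finally,
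\[
W_k\geq\KL(q_\star\|q_k)=\log\mathbb{E}_{q_\star}[e^{\phi_k}]+\log(1+\eps_k)\asymp r_k^2+\eps_k,
\]
and $W_k\to0$ because $s_k\to s^\star$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:order} (Order Lemma)}\label{app:order}
If $W_k=0$ for some large $k$, then \eqref{eq:normal} gives $u_k=0$ and $\eps_k=0$. Then $J_k=W$, and so $W_{k+1}=0$. We may therefore assume that $W_k>0$ for all $k$. Define
\[
\nu\triangleq\sup\{\sigma>0:\ r_k\lesssim W_k^{\sigma/(1+\sigma)}\text{ and }\eps_k\lesssim W_k^\sigma\},\qquad\alpha\triangleq\frac{\nu}{1+\nu},
\]
with $\alpha=1$ if $\nu=\infty$. By \eqref{eq:normal}, $\nu\geq1$. Both bounds in the definition hold for every $\sigma\in(0,\nu)$.

\paragraph{Step 1: a lower bound on the value of the M-step.}
Fix $\sigma\in(0,\nu)$. For large $k$, Young's inequality gives
\begin{equation}\label{eq:young}
\langle u_k,\phi_{k+1}\rangle\leq2r_kr_{k+1}\leq\tfrac12W_{k+1}+Cr_k^{1+\sigma}.
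\end{equation}
The logarithmic terms of $J_k(s_{k+1})$ add up to at least $\eps_k(\sigma\log(1/W_{k+1})-C)$. Minimizing $w/2+\sigma\eps_k\log(1/w)$ over $w>0$, we obtain
\begin{equation}\label{eq:LB}
J_k(s_{k+1})\geq\sigma\eps_k\log(1/\eps_k)-C_\sigma\eps_k-C_\sigma r_k^{1+\sigma}.
\end{equation}
Here and below, terms with a factor $\eps_k$ are absent if $\X_1=\emptyset$.

\paragraph{Step 2: comparison curves.}
Call a subsequence \emph{aligned} if, along it, either $r_k=0$ throughout, or $r_k>0$ and $\phi_k/r_k$ tends to a unit vector $v$. Every subsequence has an aligned subsequence. In the two cases, respectively, let
\[
S'=\{s\in S:\phi(s)=0\},\qquad S'=\{s\in S:\|\phi(s)\|\leq1,\ \langle v,\phi(s)\rangle\geq\|\phi(s)\|/2\}.
\]
For large $k$ in the subsequence, we have $s_k\in S'$ and
\begin{equation}\label{eq:cone}
\langle u_k,\phi(s)\rangle\geq\tfrac14r_k\|\phi(s)\|\qquad(s\in S').
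\end{equation}
Let $g:S'\to[0,1]$ be subanalytic, with $g(s_k)>0$ along the subsequence. The function $t\mapsto\sup\{g(s):s\in S',\,W(s)\leq t\}$ is positive and subanalytic. By (S2), it is comparable to $t^b$ near $0$ for a rational $b\geq0$, which we call the \emph{exponent} of $g$. In particular,
\begin{equation}\label{eq:expo}
g(s_k)\lesssim W_k^b\quad\text{along the subsequence.}
\end{equation}
By (S3) and (S2), there are a curve $\gamma(t)\in S'$ and constants $c,B>0$ such that, for small $t$,
\begin{equation}\label{eq:curve}
W(\gamma(t))\leq t,\qquad g(\gamma(t))\geq ct^b,\qquad f_x(\gamma(t))\geq t^B\quad(x\in\X_1).
\end{equation}
We will repeatedly use that $J_k(s_{k+1})\leq J_k(\gamma(t))$.

\paragraph{Step 3: a test for the tilt.}
\emph{Consider an aligned subsequence with $r_k>0$, on which $\|\phi\|$ has exponent $a<\alpha$, and let $G_k=r_k^{1/(1-a)}$. Then $\eps_k\log(1/G_k)=o(G_k)$ holds along no further subsequence.}

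Suppose that it does. By \eqref{eq:cone} and \eqref{eq:curve}, for fixed $\kappa>0$,
\[
J_k(\gamma(\kappa G_k))\leq\big(\kappa-\tfrac c4\kappa^a+o(1)\big)G_k.
\]
Since $a<1$, a small $\kappa$ gives $J_k(s_{k+1})\leq-c'G_k$ with $c'>0$. Since $1/(1-a)<1+\nu$, we can choose $\sigma\in(0,\nu)$ with $1+\sigma>1/(1-a)$. Then \eqref{eq:LB} gives $J_k(s_{k+1})\geq-C_\sigma r_k^{1+\sigma}=-o(G_k)$, a contradiction.

\paragraph{Step 4: $\nu$ is finite.}
Suppose that $\nu=\infty$. If $\X_1\neq\emptyset$, any curve from Step 2 (for instance, that of $g\equiv1$) gives, along its subsequence,
\begin{equation}\label{eq:crude}
J_k(s_{k+1})\leq J_k(\gamma(\eps_k))\leq\eps_k+B\eps_k\log(1/\eps_k).
\end{equation}
Assume first that $r_k/W_k\to\infty$ along an aligned subsequence. By \eqref{eq:expo}, $\|\phi\|$ has exponent $a<1=\alpha$ there. Step 3 forces $\eps_k\geq G_k^2>0$ for large $k$ in the subsequence. Then \eqref{eq:crude} contradicts \eqref{eq:LB} for $\sigma>\max\{B,2/(1-a)\}$.

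Otherwise $r_k\lesssim W_k$ for the whole sequence, and \eqref{eq:young} and \eqref{eq:LB} hold without the term in $r_k^{1+\sigma}$. If $\X_1\neq\emptyset$, then \eqref{eq:crude} again contradicts \eqref{eq:LB} for $\sigma>B$. If $\X_1=\emptyset$, then $J_k(s_{k+1})\geq W_{k+1}/2>0=\lim_{j\to\infty}J_k(s_j)$, which contradicts minimality.

\paragraph{Step 5: $\nu$ is rational and the supremum is attained.}
Let $Y_k\triangleq\max\{r_k^{1+\nu},\eps_k\}$. By the definition of $\nu$,
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\frac{\log Y_k}{\log W_k}=\nu.
\end{equation}

(a) Suppose that $r_k=W_k^{\alpha+o(1)}$ along an aligned subsequence. By \eqref{eq:expo}, $\|\phi\|$ has exponent $a\leq\alpha$. If $a<\alpha$, then $G_k=W_k^{\nu'+o(1)}$ with $\nu'=\alpha/(1-a)<\nu$. As $\eps_k\leq W_k^{\nu-o(1)}$, this contradicts Step 3. So $a=\alpha$. Hence $\nu$ is rational, and $r_k\lesssim W_k^\alpha$ along the subsequence.

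By \eqref{eq:liminf}, an aligned subsequence with $r_k/W_k^\alpha\to\infty$ would satisfy the hypothesis of (a) and violate its conclusion. Therefore $r_k\lesssim W_k^\alpha$ for the whole sequence. It follows that \eqref{eq:young} and \eqref{eq:LB} hold with $r_k^{1+\nu}$ in place of $r_k^{1+\sigma}$.

(b) Suppose that $\eps_k=W_k^{\nu+o(1)}$ and $\eps_k\geq r_k^{1+\nu}$ along an aligned subsequence. Refine it so that every ratio $\eps_{k,x}/\eps_k$ converges, and let $g$ be the minimum of the $f_x$ whose ratio has a positive limit. Then $g(s_k)\asymp\eps_k$, so $g$ has exponent $b\leq\nu$. By \eqref{eq:cone} and \eqref{eq:curve},
\[
J_k(\gamma(\eps_k))\leq(b+o(1))\,\eps_k\log(1/\eps_k).
\]
The improved form of \eqref{eq:LB} now gives $\sigma\leq b$ for every $\sigma<\nu$. So $b=\nu$. Hence $\nu$ is rational, and $\eps_k\lesssim W_k^\nu$ along the refined subsequence.

An aligned subsequence with $\eps_k/W_k^\nu\to\infty$ would satisfy the hypotheses of (b) and violate its conclusion. Therefore, for the whole sequence,
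\begin{equation}\label{eq:upper}
Y_k\lesssim W_k^\nu.
\end{equation}
By \eqref{eq:liminf}, the hypotheses of (a) or of (b) hold along some subsequence. So $\nu$ is rational.

\paragraph{Step 6: a nearly extremal iterate has an extremal successor.}
Let $\omega_k\triangleq W_{k+1}/Y_k$ and $\chi_k\triangleq Y_{k+1}/Y_k^\nu$. \emph{Every subsequence with $Y_k=W_k^{\nu+o(1)}$ has a further subsequence with $\omega_k\asymp1$ and $\chi_k\asymp1$.}

Put $g_0=\|\phi\|^{1+\nu}$, which is subanalytic because $\nu$ is rational, and $g_x=f_x$ for $x\in\X_1$. Pass to an aligned subsequence on which each $\log g_i(s_k)/\log W_k$ has a limit in $[\nu,\infty]$. Let $I\neq\emptyset$ be the set of indices with limit $\nu$. For $i\notin I$, we have $g_i(s_k)\leq Y_k^{1+\delta}$ eventually, for some $\delta>0$. By \eqref{eq:expo}, $g=\min_{i\in I}g_i$ has exponent at most $\nu$. Its curve thus satisfies $g_i(\gamma(t))\geq ct^\nu$ for all $i\in I$ simultaneously.

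Write $\bar r_k=r_k/Y_k^{1/(1+\nu)}$ and $\bar\eps_k=\eps_k/Y_k$, so that $\max\{\bar r_k,\bar\eps_k\}=1$. For fixed $\kappa\in(0,1)$, \eqref{eq:cone} and \eqref{eq:curve} give
\[
\frac{J_k(\gamma(\kappa Y_k))}{Y_k}\leq\kappa-c_1\bar r_k\kappa^\alpha+\bar\eps_k\Big(\nu\log\frac1{Y_k}+C_\kappa\Big)+o(1),
\]
where $c_1>0$ does not depend on $\kappa$. Indeed, each $x\notin I$ contributes $\mathcal{O}(Y_k^\delta\log(1/Y_k))=o(1)$. If $0\notin I$, then the tilt \eqref{eq:cone} is nonnegative and $\bar r_k\to0$. On the other hand, $r_kr_{k+1}\leq Y_k\chi_k^{1/(1+\nu)}$ and $f_x(s_{k+1})\lesssim\chi_kY_k^\nu$, so
\[
\frac{J_k(s_{k+1})}{Y_k}\geq\omega_k-2\chi_k^{1/(1+\nu)}+\bar\eps_k\Big(\nu\log\frac1{Y_k}+\log\frac1{\chi_k}-C\Big).
\]
Fix $\kappa$ so that $\kappa<c_1\kappa^\alpha$. The terms in $\log(1/Y_k)$ cancel, which leaves
\begin{equation}\label{eq:key}
\omega_k-2\chi_k^{1/(1+\nu)}+\bar\eps_k\Big(\log\frac1{\chi_k}-C'\Big)\leq\kappa-c_1\bar r_k\kappa^\alpha+o(1).
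\end{equation}
By \eqref{eq:upper}, $\chi_k\lesssim\omega_k^\nu$. The left side of \eqref{eq:key} is thus at least $\omega_k-C\omega_k^\alpha-\nu\log(1+\omega_k)-C$. Hence $\omega_k$ is bounded above, and so is $\chi_k$.

Suppose that $\chi_k\to0$ along a further subsequence. If $\bar\eps_k=1$ infinitely often on it, the left side of \eqref{eq:key} is unbounded above, which is impossible. Otherwise $\bar r_k=1$ eventually. The left side then has a nonnegative lower limit, while the right side has a negative limit. This is also impossible. So $\chi_k\gtrsim1$, and therefore $\omega_k\gtrsim1$.

\paragraph{Step 7: induction.}
There is an integer $n$ such that, for all $k\geq n$,
\begin{equation}\label{eq:lock}
Y_k\geq W_k^{\nu+1/n}\quad\Longrightarrow\quad\omega_k,\chi_k\in[1/n,n].
\end{equation}
Otherwise, choosing a counterexample $k_n\geq n$ for each $n$ would produce a subsequence that contradicts Step 6. The conclusion of \eqref{eq:lock} implies that $Y_{k+1}\geq n^{-1-\nu}W_{k+1}^\nu$. For large $k$, this implies the premise of \eqref{eq:lock} at $k+1$. By \eqref{eq:liminf} the premise holds infinitely often, so it holds for all large $k$. Hence $W_{k+1}\asymp Y_k$ and $Y_{k+1}\asymp Y_k^\nu\asymp W_{k+1}^\nu$, which is \eqref{eq:order}. \hfill$\blacksquare$

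\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
Choose affine coordinates in which $\hth^\star=0$ and $I_c$ is the identity. Write $e_k=\hth_k$ and $g_k=\mathbb{E}_{q_k}[\varsigma]$. Differentiating the identity $\nabla_1d(\theta,\theta)=0$ gives $g_k=I_me_k+o(\|e_k\|)$. If $I_mv=0$, then $v^\top\varsigma=0$ almost surely under $q_\star$, and hence under $q_k$. Thus
\begin{equation}\label{eq:range}
g_k\in\range I_m\quad\text{exactly, for all large }k.
\end{equation}

The domain of $R$ is closed, so $R(0)<\infty$. Near $0$, the function $\nabla\ell_0(0)^\top e+R(e)-R(0)$ coincides with the support function $h$ of a polyhedron $P$. The optimality condition of the M-step reads
\[
v_k\triangleq g_k-M_ke_{k+1}\in\partial h(e_{k+1}),
\]
where $M_k$ is an average of Hessians of $\ell_0+d(\cdot,e_k)$ and tends to the identity. Equivalently, $v_k\in P$ and $e_{k+1}$ is normal to $P$ at $v_k$. Since $v_k\to0$, we have $0\in P$, and $P$ coincides near $0$ with a polyhedral cone. Let $K$ be the polar of that cone. For large $k$,
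\begin{equation}\label{eq:compl}
e_{k+1}\in K,\qquad v_k^\top e\leq0\ \text{ for all }e\in K,\qquad h(e_{k+1})=v_k^\top e_{k+1}=0.
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of the face of $K$ that has $e_{k+1}$ in its relative interior. By \eqref{eq:compl}, $\Pi v_k=0$, so $e_{k+1}=\Pi g_k+o(\|e_{k+1}\|)$. By \eqref{eq:range},
\[
\Pi g_k\in\range(\Pi I_m^{1/2})=\range(\Pi I_m\Pi).
\]
Suppose that $e_{k+1}\neq0$ with $k$ large. Then $\Pi I_m\Pi\neq0$, and $e_{k+1}^\top I_me_{k+1}\geq(\lambda-o(1))\|e_{k+1}\|^2$, where $\lambda$ is the least nonzero eigenvalue of the finitely many matrices $\Pi I_m\Pi$. By \eqref{eq:compl}, $v_{k+1}^\top e_{k+1}\leq0$. Therefore
\[
(1+o(1))\|e_{k+2}\|\,\|e_{k+1}\|\geq g_{k+1}^\top e_{k+1}\geq(\lambda-o(1))\|e_{k+1}\|^2.
\]
So $e_{k+2}\neq0$, and the stated lower bound follows by induction. If $R=0$, then $K=\R^p$ and $\Pi$ is the identity. Finally, $\|e_{k+1}\|\lesssim\|g_k\|\lesssim\|e_k\|$, and $h(e_k)=0$ gives $W_k=(\frac12+o(1))\|e_k\|^2$. Hence the order is $1$. \hfill$\blacksquare$

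\section{Proof of Theorem~\ref{thm:cat}}\label{app:cat}
Delete any row that occurs in no $f_x$. All $q_k$ are positive, and the M-step is
\[
\hth_{k+1,ji}=\frac{N^k_{ji}}{\sum_{i'}N^k_{ji'}},\qquad N_{ji}^k\triangleq\beta_{ji}+\mathbb{E}_{q_k}[n_{ji}].
\]
We use the notation of Appendix~\ref{app:normal}. Let $\mathcal{A}=\{(j,i):N^\star_{ji}>0\}$ and $\mathcal{B}=\{(j,i):N^\star_{ji}=0<N_j^\star\}$. Rows with $N_j^\star>0$ converge to $\theta^\star_{ji}=N^\star_{ji}/N^\star_j$. For $x\in\X_0$, the function $f_x$ involves only the coordinates in $\mathcal{A}$. So $W$ and $\phi$ are smooth functions of $\theta_{\mathcal{A}}$ near $\theta^\star_{\mathcal{A}}$, and
\begin{equation}\label{eq:catW}
W(\theta)=\sum_{j:\,N_j^\star>0}N_j^\star\,\KL(\theta_j^\star\|\theta_j)\geq c\Big(\|\theta_{\mathcal{A}}-\theta_{\mathcal{A}}^\star\|^2+\sum_{\mathcal{B}}\theta_{ji}\Big).
\end{equation}

\paragraph{Part 1.} We first show that $r_k^{1+\nu}=o(W_k^\nu)$. Otherwise, \eqref{eq:order} gives $r_k^{1+\nu}\asymp W_k^\nu\asymp W_{k+1}$ along a subsequence, on which $W_k=o(r_k)$. Let $\mathcal{T}$ be the space of vectors supported on $\mathcal{A}$ with zero row sums, and let $M$ be the derivative of $\phi$ at $\theta^\star_{\mathcal{A}}$, restricted to $\mathcal{T}$. By \eqref{eq:catW}, $\phi_k$ is within $\mathcal{O}(W_k)$ of the range of $M$. So there are $\xi_k\in\mathcal{T}$ with $\|\xi_k\|\lesssim r_k$ and $M\xi_k=\phi_k+o(r_k)$.

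The derivative of $J_k\circ f$ at $\hth_{k+1}$ in the direction $\xi_k$ is zero. Its tilt part is $-(1+o(1))r_k^2$, and its logarithmic part is $\mathcal{O}(r_k\eps_k)$. Its remaining part is $\mathcal{O}(r_kW_{k+1}^{1/2})$, by \eqref{eq:catW} and because $W$ is stationary along $\mathcal{T}$ at $\theta^\star_{\mathcal{A}}$. As $\eps_k\lesssim W_{k+1}$, we get $r_k^2\lesssim W_{k+1}\asymp r_k^{1+\nu}$, which contradicts $\nu>1$.

It now follows from \eqref{eq:order} that $\eps_k\asymp W_k^\nu$. Hence $\X_1\neq\emptyset$ and $\eps_{k+1}\asymp\eps_k^\nu$. For $(j,i)\notin\mathcal{A}$ we have $N_{ji}^k\lesssim\eps_k$, and $N_{ji}^k\gtrsim\eps_{k,x}$ whenever $n_{ji}(x)>0$. The first bound gives
\begin{equation}\label{eq:catup}
\eps_{k+1,x}\lesssim\eps_k^{m(x)}\qquad(x\in\X_1).
\end{equation}
Let $x_k$ maximize $\eps_{k,x}$. In $f_{x_k}(\hth_{k+1})$, the factors from $\mathcal{B}$ are $\asymp\eps_k$. All other factors are $\gtrsim1$, including those from rows with $N_j^\star=0$, whose numerator and denominator are both $\asymp\eps_k$. Together with \eqref{eq:catup}, this yields
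\[
\eps_k^{m(x_k)}\lesssim\eps_{k+1}\lesssim\eps_k^{m(x_{k+1})}.
\]
So $m(x_{k+1})\leq\nu\leq m(x_k)$ for all large $k$, and thus $\nu=m(x_k)$ eventually.

If $N_j^\star>0$ for all $j$, then $\eps_{k+1,x}\gtrsim\eps_{k,x}^{m(x)}$ for every $x\in\X_1$. Hence
\[
\nu^k\asymp\log(1/\eps_k)\leq\log(1/\eps_{k,x})=\mathcal{O}(k+m(x)^k).
\]
This forces $\nu\leq m(x)$ for every $x\in\X_1$, so $\nu=m_\star$.

\paragraph{Part 2.} If $q_\star$ is a point mass, the derivation of \eqref{eq:catup} only needs $\eps_k$ to be small. Thus $\eps_{k+1}\leq C\eps_k^{m_\star}$ whenever $\eps_k$ is below a fixed threshold. For small $\eps_0$, we get $q_k\to q_\star$ and $\eps_{k+1}=o(\eps_k)$. The trajectory does not terminate, since $\eps_k>0$. As $r_k=0$, \eqref{eq:order} gives $\eps_{k+1}\asymp\eps_k^\nu$. So $\nu>1$, and Part 1 gives $\nu=m_\star$. \hfill$\blacksquare$

\end{document}
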